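# LIPSCHITZ SELECTIONS OF THE EPSILON SUBDIFFERENTIAL FOR VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Stamate [18, Propositions 2.1 and 2.7] gave conditions under which the ε-subdifferential of a convex vector function is nonempty and varies continuously. Both results assume an order complete range, which excludes the semidefinite and Lorentz cones. We ask whether, without this assumption, one can choose an ε-subgradient at each point so that the choice is Lipschitz in the operator norm.

In the second section we prove that this is possible for every Lipschitz convex function from a Hilbert space, or a 2-uniformly smooth Banach space, to an $m$-dimensional space ordered by any closed pointed cone having ε in its interior. The range carries the norm with unit ball $[-\varepsilon,\varepsilon]$. For an $L$-Lipschitz function on a Hilbert space, the selection has constant at most $2\sqrt m\,L^2$. This bound depends neither on the cone nor on the dimension of the domain.

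In the third section we show that the order $\sqrt m$ is optimal. It is attained by an orthant cut by one half-space, and by the semidefinite cones. We also determine the von Neumann algebras for which such selections always exist on $\ell_2$. In the fourth section we construct a Lipschitz convex function on $\ell_2$, with values ordered by the infinite-dimensional Lorentz cone, whose ε-subdifferential has no uniformly continuous selection. Thus weak compactness of the order intervals cannot replace finite dimension.

**1. Preliminaries.** Throughout, $X$ and $Z$ are real Banach spaces, $Z$ is ordered by a closed, convex, pointed cone $Z_+$, and $\varepsilon\in\operatorname{Int}Z_+$ is fixed. The norm of $Z$ is always
$$\|z\|=\inf\{t>0:\ -t\varepsilon\le z\le t\varepsilon\}.$$
A *state* is a positive linear functional $z^*$ with $z^*(\varepsilon)=1$. The states determine the order, and $\|z\|$ is the maximum of $|z^*(z)|$ over all states. Hilbert norms are written $|\cdot|$, and $\mathcal L(X,Z)$ carries the operator norm.

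**Definition 1.1.** Let $f:X\to Z\cup\{+\infty\}$ be convex and $t\ge0$.

1. If $f(x)\in Z$, we put
$$\partial^{t\varepsilon}_{\le}f(x)=\{T\in\mathcal L(X,Z):\ Th\le f(x+h)-f(x)+t\varepsilon,\ \forall h\in X\}.$$
For $t=0$ we write $\partial_\le f(x)$.
2. A *selection* of $\partial^{t\varepsilon}_\le f$ on a set $U$ is a map $T:U\to\mathcal L(X,Z)$ with $T(x)\in\partial^{t\varepsilon}_\le f(x)$ for all $x\in U$. If $U$ is not named, then $U=X$.
3. $\beta(X,Z)\in[0,+\infty]$ is the infimum of the numbers $b$ such that, for every $L>0$ and every convex $L$-Lipschitz $f:X\to Z$, the multifunction $\partial^\varepsilon_\le f$ has a $bL^2$-Lipschitz selection.

We have $\partial_\le^{t\varepsilon}f=t\,\partial_\le^\varepsilon(f/t)$ for $t>0$. Hence a bound $bL^2$ for the tolerance $\varepsilon$ gives the bound $bL^2/t$ for the tolerance $t\varepsilon$.

The existence of subgradients without a lattice structure goes back to Zowe [21] and Fel'dman [7]; see also Németh [14]. We include a proof of the case needed here.

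**Lemma 1.1.** *Let $f:X\to Z\cup\{+\infty\}$ be convex. Suppose that it is finite and $L$-Lipschitz on an open set $U$, and let $x,y\in U$.*

1. *If $Z$ is reflexive, then $\partial_\le f(y)$ contains an operator of norm at most $L$.*
2. *If $T\in\partial^{t\varepsilon}_\le f(y)$ and $\|T\|\le L$, then $T\in\partial_\le^{(t+2L\|x-y\|)\varepsilon}f(x)$.*

**Proof.** 1. Let $F\subset X$ be a finite-dimensional subspace. By Rademacher's theorem, which holds for reflexive ranges, the restriction of $f$ to $y+F$ is differentiable at some points $y_j\to y$. Since $Z_+$ is closed, the derivatives are subgradients of this restriction, and their norms are at most $L$. A weak cluster point $T_F\in\mathcal L(F,Z)$ satisfies $T_Fh\le f(y+h)-f(y)$ on $F$, because $Z_+$ is weakly closed.

Put $T_Fh=0$ for $h\notin F$. As $F$ increases, the net $(T_F)$ has a cluster point in the product of the weakly compact balls $\{z:\|z\|\le L\|h\|\}$, $h\in X$. This cluster point is linear and has the required properties.

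2. For every $x'\in X$,
$$T(x'-x)\le f(x')-f(x)+t\varepsilon+\big[f(x)-f(y)+T(y-x)\big],$$
and the bracket has norm at most $2L\|x-y\|$. □

For real functions, Hiriart-Urruty [8] proved Lipschitz estimates for the ε-subdifferential in the Hausdorff distance. The vector version follows quickly.

**Proposition 1.1.** *If $Z$ is reflexive and $f:X\to Z$ is convex and $L$-Lipschitz, then $\partial^\varepsilon_\le f$ has nonempty values and is $4L^2$-Lipschitz for the Hausdorff distance.*

**Proof.** The values are nonempty by Lemma 1.1. Let $T\in\partial^\varepsilon_\le f(y)$. Replacing $h$ by $sh$ in the definition and letting $s\to\pm\infty$, we get $\|T\|\le L$. Take $T_0\in\partial_\le f(x)$ and put $\delta=2L\|x-y\|$. By Lemma 1.1, the operator $(T+\delta T_0)/(1+\delta)$ belongs to $\partial^\varepsilon_\le f(x)$. Its distance from $T$ is at most $2L\delta$. □

This estimate does not by itself give a Lipschitz selection. The Lipschitz constant of the Steiner point grows with the dimension, and in infinite dimensions there is no Lipschitz selector for the closed bounded convex sets [16].

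For a real function on a Hilbert space, one uses instead Moreau's proximal map [12]. If $p\in\partial f(x-\lambda p)$, then $p$ is a $1/\lambda$-Lipschitz function of $x$. It is also a subgradient at $x$ up to the error $\lambda|p|(L-|p|)\le\lambda L^2/4$. Working coordinate by coordinate, we obtain
$$\beta(X,Z)\le\tfrac14\quad\text{if $X$ is a Hilbert space and $Z_+$ is simplicial.}$$
Optimal smoothings of real sublinear functions are described by Samakhoana and Grimmer [17].

For other cones, the infimum defining the Moreau envelope need not exist. Convolution still applies, but on $\mathbb R^d$ it costs a factor $\sqrt d$; see Duchi, Bartlett and Wainwright [5] and Kornowski and Shamir [11].

**2. Lipschitz selections via scalarization.** We shall average exact subgradients taken at nearby points, with weights adapted to the function. The weights come from the duality with reversible Markov chains that Ball [2] introduced to extend Lipschitz maps. The scheme of Proposition 2.1 is adapted from his.

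We call $X$ *$\kappa$-smooth*, where $\kappa\ge1$, if
$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2\kappa\|h\|^2,\quad\forall x,h\in X.$$
These are the 2-uniformly smooth spaces. Hilbert spaces are 1-smooth, and $L_p$ is $(p-1)$-smooth for $2\le p<\infty$ [3].

Such a space is reflexive. The derivative $j$ of $\frac12\|\cdot\|^2$ maps $X$ onto $X^*$, and $\langle j(x),x\rangle=\|x\|^2=\|j(x)\|^2$. Since $t\mapsto\|x+th\|^2-\kappa t^2\|h\|^2$ is concave,
$$\|x+h\|^2\le\|x\|^2+2\langle j(x),h\rangle+\kappa\|h\|^2.\tag{1}$$

Both parts of the next lemma are known. The second is due to Ball [2] for Hilbert spaces and, with a different constant, to Naor, Peres, Schramm and Sheffield [13] in general.

**Lemma 2.1.** *Let $X$ be $\kappa$-smooth. Put $\gamma=1$ if $X$ is a Hilbert space, and $\gamma=9\kappa$ otherwise.*

1. *Every random vector $u$ in $X^*$ with finitely many values satisfies*
$$\|\mathbb Eu\|^2+\kappa^{-1}\mathbb E\|u-\mathbb Eu\|^2\le\mathbb E\|u\|^2.\tag{2}$$
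2. *Every stationary reversible Markov chain $(\xi_t)$ on a finite subset of $X$ satisfies*
$$\mathbb E\|\xi_t-\xi_0\|^2\le\gamma t\,\mathbb E\|\xi_1-\xi_0\|^2.\tag{3}$$

**Proof.** 1. Choose $x$ with $j(x)=\mathbb Eu$. By (1), for every $h$,
$$\|u\|^2\ge2\langle u,x+h\rangle-\|x+h\|^2\ge2\langle u,x\rangle-\|x\|^2+2\langle u-\mathbb Eu,h\rangle-\kappa\|h\|^2.$$
Take the supremum over $h$, and then the expectation.

2. In a Hilbert space, diagonalize the transition matrix and use $1-\lambda^t\le t(1-\lambda)$ for $\lambda\in[-1,1]$.

In general, let $t\ge1$, $\sigma^2=\mathbb E\|\xi_1-\xi_0\|^2$ and $\ell(x)=\mathbb E(\xi_1-\xi_0\mid\xi_0=x)$. Consider
$$F=\sum_{s=0}^{t-1}\big(\xi_{s+1}-\xi_s-\ell(\xi_s)\big),\qquad B=\sum_{s=1}^{t}\big(\xi_{s-1}-\xi_s-\ell(\xi_s)\big).$$
These are sums of martingale differences, for the forward and the reversed chain respectively. Each difference has $L_2$-norm at most $2\sigma$. Repeated use of (1) shows that $F$ and $B$ have $L_2$-norms at most $2\sigma\sqrt{\kappa t}$. Since
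$$2(\xi_t-\xi_0)=F-B+\ell(\xi_0)-\ell(\xi_t),$$
the $L_2$-norm of $\xi_t-\xi_0$ is at most $2\sigma\sqrt{\kappa t}+\sigma\le3\sigma\sqrt{\kappa t}$. □

The scalarizing functionals are chosen by the determinant argument of John [9] and of Kiefer and Wolfowitz [10].

**Lemma 2.2.** *Let $X$ be $\kappa$-smooth and $\dim Z=m<\infty$. There is a norm $\|\cdot\|_\circ$ on $\mathcal L(X,Z)$ which satisfies (2) and*
$$\|T\|\le\|T\|_\circ\le\sqrt m\,\|T\|.$$

**Proof.** Identify $Z$ and $Z^*$ with $\mathbb R^m$. Let $G=\sum_i\lambda_i\,z_i^*\otimes z_i^*$ have maximal determinant among the convex combinations of the matrices $z^*\otimes z^*$, with $z^*$ a state. The states span $Z^*$, so $G$ is invertible.

Differentiating $\log\det((1-t)G+t\,z^*\otimes z^*)$ at $t=0$, we find $\langle G^{-1}z^*,z^*\rangle\le m$ for every state $z^*$. The Cauchy–Schwarz inequality then gives $\|z\|^2\le m\sum_i\lambda_iz_i^*(z)^2$. Therefore
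$$\|T\|_\circ^2=m\sum_i\lambda_i\|z_i^*\circ T\|^2$$
satisfies both estimates. Inequality (2) holds for each term, and hence for the sum. □

**Proposition 2.1.** *Under the hypotheses of Lemma 2.2, let $x_1,\dots,x_n\in X$ be distinct, let $T_1,\dots,T_n\in\mathcal L(X,Z)$ satisfy $\|T_i\|_\circ\le R$, and let $\delta>0$. Put $M=\sqrt{\gamma\kappa}\,R/\delta$. There is a stochastic matrix $P=(p_{ij})$ such that, with $u_i=\sum_jp_{ij}T_j$,*
$$\sum_jp_{ij}\|x_i-x_j\|^2\le\delta^2\quad\forall i,\qquad\|u_i-u_j\|_\circ\le M\|x_i-x_j\|\quad\forall i,j.$$

**Proof.** We may assume $n\ge2$. Write $d_{ij}=\|x_i-x_j\|$. The functions
$$\sum_jp_{ij}d_{ij}^2-\delta^2\qquad\text{and}\qquad\|u_i-u_j\|_\circ^2-M^2d_{ij}^2$$
are continuous and convex on the compact convex set of stochastic matrices. Suppose that they are never all nonpositive at the same matrix. By strict separation, there are $\pi_i\ge0$ and $w_{ij}=w_{ji}\ge0$ such that
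$$\sum_i\pi_i\Big(\sum_jp_{ij}d_{ij}^2-\delta^2\Big)+\sum_{i\ne j}w_{ij}\big(\|u_i-u_j\|_\circ^2-M^2d_{ij}^2\big)>0\tag{4}$$
for every $P$. By compactness, (4) survives a small perturbation of the multipliers. We may thus take them all positive, with $\sum_i\pi_i=1$.

For a small $\eta>0$, the numbers $a_{ij}=\eta w_{ij}/\pi_i$, $i\ne j$, are the off-diagonal entries of a stochastic matrix $A$. This matrix is reversible with respect to $\pi$. Put $\sigma^2=\sum_{i,j}\pi_ia_{ij}d_{ij}^2>0$, and define $\alpha\in(0,1)$ and $P$ by
$$\frac{\alpha}{1-\alpha}=\frac{\delta^2}{\gamma\sigma^2},\qquad P=(1-\alpha)\sum_{t\ge0}\alpha^tA^t.$$
By (3),
$$\sum_{i,j}\pi_ip_{ij}d_{ij}^2\le\gamma\sigma^2(1-\alpha)\sum_{t\ge0}t\alpha^t=\delta^2.$$
So the first sum in (4) is nonpositive.

For this $P$ we have $u_i=(1-\alpha)T_i+\alpha\sum_ja_{ij}u_j$. Applying (2) to this convex combination gives
$$\|u_i\|_\circ^2+\frac\alpha\kappa\sum_ja_{ij}\|u_j-u_i\|_\circ^2\le(1-\alpha)R^2+\alpha\sum_ja_{ij}\|u_j\|_\circ^2.$$
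Multiply by $\pi_i$ and add. Since $\pi A=\pi$ and $\alpha<1$, we obtain
$$\sum_{i,j}\pi_ia_{ij}\|u_i-u_j\|_\circ^2\le\kappa\,\frac{1-\alpha}{\alpha}R^2=M^2\sigma^2.$$
Thus the second sum in (4) is nonpositive too, a contradiction. □

We can now prove the main existence result.

**Theorem 2.1.** *Let $X$ be a $\kappa$-smooth Banach space. Let $Z$ have finite dimension $m$ and be ordered by a closed, convex, pointed cone with $\varepsilon\in\operatorname{Int}Z_+$. Let $f:X\to Z\cup\{+\infty\}$ be a convex function which is finite and $L$-Lipschitz on an open set $U$. Then $\partial^\varepsilon_\le f$ has a selection $T$ on $U$ such that $\|T(x)\|\le L$ and*
$$\|T(x)-T(y)\|\le6\kappa\sqrt m\,L^2\|x-y\|,\quad\forall x,y\in U.$$
*If $X$ is a Hilbert space, $6\kappa$ can be replaced by $2$.*

**Proof.** If $L=0$, take $T=0$. Otherwise, let $x_1,\dots,x_n\in U$ be distinct. By Lemma 1.1, choose $T_i\in\partial_\le f(x_i)$ with $\|T_i\|\le L$. Apply Proposition 2.1 with $R=\sqrt m\,L$ and $\delta=1/(2L)$. Then $M=2\sqrt{\gamma\kappa m}\,L^2$, which is the announced constant in both cases. The operators $u_i$ satisfy $\|u_i\|\le L$ and $\|u_i-u_j\|\le M\|x_i-x_j\|$.

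By the second part of Lemma 1.1, for every $h\in X$,
$$u_ih\le f(x_i+h)-f(x_i)+2L\Big(\sum_jp_{ij}\|x_i-x_j\|\Big)\varepsilon.$$
The sum in parentheses is at most $\delta$. Hence $u_i\in\partial^\varepsilon_\le f(x_i)$, and the required selection exists on every finite subset of $U$.

The ball $\mathcal B=\{T:\|T\|\le L\}$ of $\mathcal L(X,Z)$ is compact for pointwise convergence. Each of the conditions $T(x)\in\partial^\varepsilon_\le f(x)$ and $\|T(x)-T(y)\|\le M\|x-y\|$ defines a closed subset of the compact space $\mathcal B^U$. We have just shown that these subsets have the finite intersection property, so they have a common point. □

The theorem passes to some infinite-dimensional ranges.

**Corollary 2.1.** *Let $X$ be a Hilbert space, let $Z$ be as in Theorem 2.1, and let $Q$ be an extremally disconnected compact space. Order $C(Q,Z)$ pointwise, and take the constant function $\varepsilon$ as its unit. Then $\beta(X,C(Q,Z))\le2\sqrt m$.*

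**Proof.** Since $C(Q)$ is order complete, the Kantorovich extension theorem gives a positive linear projection of $\ell_\infty(Q)$ onto $C(Q)$. Applied to coordinates, it gives a projection $\Pi:\ell_\infty(Q,Z)\to C(Q,Z)$. This projection commutes with the states of $Z$, so it is positive and has norm one.

Let $f:X\to C(Q,Z)$ be convex and $L$-Lipschitz. For $q\in Q$, let $T_q$ be the selection given by Theorem 2.1 for $x\mapsto f(x)(q)$. Then $T(x)h=\Pi\big((T_q(x)h)_{q\in Q}\big)$ defines a selection of $\partial^\varepsilon_\le f$ with the same Lipschitz bound. □

For comparison we record the estimate given by the usual Gaussian smoothing (compare [5]).

**Proposition 2.2.** *If $\dim Z<\infty$ and $\mathbb R^d$ is Euclidean, then $\beta(\mathbb R^d,Z)\le2\sqrt d$.*

**Proof.** Let $G$ be a standard Gaussian vector, let $\sigma=1/(2L\sqrt d)$, and put $T(x)=\mathbb E\,Df(x+\sigma G)$. Since $2L\sigma\,\mathbb E|G|\le1$, Lemma 1.1 gives $T(x)\in\partial^\varepsilon_\le f(x)$. The densities of $x+\sigma G$ and $y+\sigma G$ are at $L_1$-distance at most $|x-y|/\sigma$. Hence $T$ is $(L/\sigma)$-Lipschitz. □

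**3. Lower estimates via extreme rays.** In this section $X$ is a nonzero Hilbert space of dimension $d\le\infty$. The lower estimates come from averaging over the vertices of a cube, a standard device in the metric theory of Banach spaces.

**Proposition 3.1.** *Let $k_1,\dots,k_D$ lie on extreme rays of $Z_+$, with $\|k_a\|\ge1$. Suppose that a state $\nu$ satisfies $\nu(k_a)=D^{-1/2}$ for all $a$. Let $e_1,\dots,e_D\in X$ be orthonormal, and put*
$$f(x)=\sum_{a=1}^D|\langle x,e_a\rangle|\,k_a.\tag{5}$$
*If $t>0$ and $T$ is a selection of $\partial^{t\varepsilon}_\le f$, then there are $x,y\in X$ with*
$$|x-y|=4t/\sqrt D,\qquad\|T(x)-T(y)\|\ge1.$$
*In particular, if $f$ is $L$-Lipschitz, then $\beta(X,Z)\ge\sqrt D/(4L^2)$.*

**Proof.** Take $h=\pm se_a$ in Definition 1.1 and let $s\to\infty$. This gives $-k_a\le T(x)e_a\le k_a$. Since $k_a$ is extreme, $T(x)e_a=\sigma_a(x)k_a$ for some real number $\sigma_a(x)$.

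Put $r=2t/\sqrt D$, and let $x=r\sum_a\omega_ae_a$ with $\omega\in\{-1,1\}^D$. The choice $h=-x$ gives $f(x)-T(x)x\le t\varepsilon$. Applying $\nu$, we obtain
$$\frac1D\sum_a\omega_a\sigma_a(x)\ge\frac12.$$
Average over $\omega$, pairing for each $a$ the vertices which differ only in coordinate $a$. For some $a$ and some such pair $x,y$, we get $\sigma_a(x)-\sigma_a(y)\ge1$. Then $|x-y|=2r$ and $\|(T(x)-T(y))e_a\|\ge1$. □

For an orthant, $\beta(X,Z)\le1/4$. One additional linear inequality is enough to reach the largest order allowed by Theorem 2.1.

**Theorem 3.1.** *For every $m\ge2$ there is an $m$-dimensional space $Z$, ordered by a polyhedral cone with at most $m+1$ facets, and there is $\varepsilon\in\operatorname{Int}Z_+$, such that*
$$\tfrac14\sqrt{m-1}\le\beta(X,Z)\le2\sqrt m\qquad\text{whenever }d\ge m-1.$$

**Proof.** Let $D=m-1$. On $Z=\mathbb R^m$, with coordinates $z_0,\dots,z_D$, put
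$$\nu(z)=z_0+D^{-1/2}\sum_{a=1}^D(z_a-z_0),\qquad Z_+=\{z\in\mathbb R^m_+:\nu(z)\ge0\},\qquad\varepsilon=(1,\dots,1).$$
Then $\|z\|=\max(|z_0|,\dots,|z_D|,|\nu(z)|)$. Let $k_1,\dots,k_D$ be the last $D$ coordinate vectors. They belong to $Z_+$ and are extreme in the orthant, so they are extreme in $Z_+$. The function (5) is 1-Lipschitz. Apply Proposition 3.1 and Theorem 2.1. □

For the semidefinite order we can determine the dependence on both dimensions.

**Theorem 3.2.** *Let $Z$ be the space of real symmetric, or of complex Hermitian, $n\times n$ matrices, with the semidefinite order and $\varepsilon=I$. Then*
$$\tfrac1{96}\min(n,\sqrt d)\le\beta(X,Z)\le2\min(n,\sqrt d).$$

**Proof.** Since $\dim Z\le n^2$, the upper estimate follows from Theorem 2.1 and Proposition 2.2.

Proposition 3.1, with $D=1$ and a projection of rank one, gives $\beta(X,Z)\ge1/4$. So we may assume $n\ge7$. By Bertrand's postulate, there is an odd prime $p$ with $n/4\le p\le(n-1)/2$.

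We use the classical fact that the parabola in $\mathbb F_p^2$ is a Sidon set: the sums $j+k$ and $j^2+k^2$ determine the unordered pair $\{j,k\}$. Consider the $p^2$ unit vectors
$$u_{b,c}=p^{-1/2}\big(e^{2\pi i(bj^2+cj)/p}\big)_{j\in\mathbb F_p}\in\mathbb C^p,\qquad b,c\in\mathbb F_p.$$
Expanding the fourth power and using this fact, we find
$$\sum_{b,c}|\langle u_{b,c},\xi\rangle|^4=2|\xi|^4-\sum_j|\xi_j|^4\le2|\xi|^4.$$
The upper bound remains true for the real inner product of $\mathbb C^p=\mathbb R^{2p}$.

Choose $D=\min(d,p^2)$ of these vectors and call them $u_1,\dots,u_D$. Put
$$w_a=(u_a,D^{-1/4})\in\mathbb R^{2p+1}\subset\mathbb R^n,\qquad k_a=w_aw_a^{\top}.$$
The matrices $k_a$ have rank one, so they are extreme, and $\|k_a\|\ge1$. The diagonal entry of index $2p+1$ is a state which equals $D^{-1/2}$ on each of them.

For a unit vector $\zeta=(\xi,\xi_0)\in\mathbb R^{2p+1}$, Minkowski's inequality gives
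$$\Big(\sum_a\langle w_a,\zeta\rangle^4\Big)^{1/2}\le\big(2^{1/4}|\xi|+|\xi_0|\big)^2\le1+\sqrt2.$$
By the Cauchy–Schwarz inequality, the function (5) is therefore $(1+\sqrt2)$-Lipschitz. As $(1+\sqrt2)^2<6$, Proposition 3.1 yields
$$\beta(X,Z)\ge\sqrt D/24\ge\min(n,\sqrt d)/96.\qquad\square$$

For a nonzero von Neumann algebra $\mathcal M$, let $n(\mathcal M)$ be the supremum of the integers $n$ such that $\mathcal M$ has a $*$-subalgebra isomorphic to $M_n(\mathbb C)$. The subalgebra need not contain the unit. The type decomposition [19, Chapter V] gives the following alternative.

If $n(\mathcal M)<\infty$, then $\mathcal M$ is a finite direct sum of algebras $C(Q_k,M_k(\mathbb C))$, with $k\le n(\mathcal M)$ and $Q_k$ extremally disconnected.

If $n(\mathcal M)=\infty$, then $\mathcal M$ contains mutually orthogonal copies of algebras $M_{n_j}(\mathbb C)$ with $n_j\to\infty$. Indeed, either there are summands of type $\mathrm I_k$ for infinitely many finite $k$, or there is a summand of type $\mathrm I_\infty$, II or III. In the latter case there is an orthogonal sequence of nonzero projections whose $j$-th term is a sum of $2^j$ equivalent projections.

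**Theorem 3.3.** *Let $Z$ be the self-adjoint part of a nonzero von Neumann algebra $\mathcal M$, with $\varepsilon=1$.*

1. *If $n(\mathcal M)<\infty$, then $n(\mathcal M)/96\le\beta(\ell_2,Z)\le2n(\mathcal M)$.*
2. *If $n(\mathcal M)=\infty$, there is a Lipschitz sublinear $f:\ell_2\to Z$ such that, for every $t>0$, the multifunction $\partial^{t\varepsilon}_\le f$ has no uniformly continuous selection.*

**Proof.** The upper estimate follows from Corollary 2.1, applied to each summand.

Let $(e_{ik})$ be matrix units for a copy of $M_n(\mathbb C)$ in $\mathcal M$, and let $\varphi$ be a state with $\varphi(e_{11})=1$. The map $\Pi(z)=(\varphi(e_{1i}ze_{k1}))_{i,k}$ is positive and unital, and it is the identity on this copy. If a function takes its values in the copy, composition with $\Pi$ turns a selection for the range $Z$ into a selection for the matrix range. It does not increase distances. Theorem 3.2 now gives the lower estimate in 1.

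For 2, take mutually orthogonal copies of $M_{n_j}(\mathbb C)$, with $7\le n_j\to\infty$. Let $f_j$ be the function built in the proof of Theorem 3.2 for $d=\infty$, with values in the $j$-th copy. It is defined on $\mathbb R^{D_j}$, where $D_j\ge n_j^2/16$. On $\ell_2=\bigoplus_j\mathbb R^{D_j}$ put $f(x)=\sum_jf_j(x^j)$. By orthogonality, the series converges in norm and $f$ is $(1+\sqrt2)$-Lipschitz.

A selection $T$ of $\partial^{t\varepsilon}_\le f$ gives a selection for each $f_j$, by restriction to $\mathbb R^{D_j}$ and composition with the corresponding $\Pi$. By Proposition 3.1, $T$ varies by at least 1 between two points at distance $4t/\sqrt{D_j}$. These distances tend to zero. □

**4. The Lorentz cone via graphs of large girth.** For a Hilbert space $Y$, let $\Lambda(Y)=\mathbb R\times Y$ be ordered by the cone $\{(t,y):|y|\le t\}$, with $\varepsilon=(1,0)$. Its norm is $|t|+|y|$. A function $(s,c)$ with values in $\Lambda(Y)$ is convex if and only if $s+\langle\xi,c\rangle$ is convex whenever $|\xi|\le1$.

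The space $\Lambda(\ell_2)$ is reflexive, so its order intervals are weakly compact. It satisfies every assumption made on the range in [18, Proposition 2.7] except order completeness, and Proposition 1.1 applies to it. We shall see that Theorem 2.1 nevertheless fails for this range.

The first step is a nonlinear average of diagonal sign operators, which becomes sublinear when paired with a suitable scalar component. We write $\omega\cdot w$ for the coordinatewise product.

**Lemma 4.1.** *Let $g\ge64$, and define $q\in(2,3]$ by $g^{1/2-1/q}=2$. Let $A$ be a finite set. Let $\omega^a\in\{-1,1\}^A$, $a\in A$, be such that any two of them differ in at most $g$ coordinates. For $w\in\mathbb R^A\setminus\{0\}$ put*
$$N=\|w\|_q,\qquad\theta_a=|w_a|^q/N^q,\qquad y_a=\omega^a\cdot w,\qquad W=\sum_{a,b}\theta_a\theta_b|y_a-y_b|^2,$$
$$s(w)=2100N+W/N,\qquad c(w)=\sum_a\theta_ay_a,$$
*and put $s(0)=0$, $c(0)=0$. Then $(s,c):\mathbb R^A\to\Lambda(\mathbb R^A)$ is sublinear, and it is $2117$-Lipschitz for the Euclidean norm. Moreover, $s$ is even, $c$ is odd, and $0\le s(w)\le2116\|w\|_q$.*

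**Proof.** By Hölder's inequality,
$$|y_a-y_b|\le2g^{1/2-1/q}N=4N.$$
Thus $W\le16N^2$, which gives the bound for $s$. Also $|c(w)|\le|w|$ and $N\le|w|$. Parity and positive homogeneity are clear, and they imply convexity along lines through the origin.

Away from the origin, $s$ and $c$ are of class $C^2$, because $q>2$. It remains to prove that $s''\ge|c''|$, where primes denote derivatives at $w\neq0$ in a direction $u$. By homogeneity we may assume $N=1$. The Hessian of a positively homogeneous function annihilates $w$. Subtracting a multiple of $w$ from $u$, we may therefore also assume $N'=0$.

Put
$$I=\sum_a|w_a|^{q-2}u_a^2,\qquad J=\sum_{a,b}\theta_a\theta_b|y'_a-y'_b|^2.$$
Let $\ell_a=qu_a/w_a$ if $w_a\ne0$, and $\ell_a=0$ otherwise. Direct differentiation gives
$$N''=(q-1)I,\qquad\theta'_a=\theta_a\ell_a,\qquad\theta''_a=q(q-1)\big(|w_a|^{q-2}u_a^2-\theta_aI\big).$$
Consequently $\sum_a\theta'_a=\sum_a\theta''_a=0$ and
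$$I\le N''\le2I,\qquad\sum_a\theta_a\ell_a^2\le9I,\qquad\sum_a|\theta''_a|\le12I.$$

Since $y''_a=0$, we can write
$$c''=\sum_{a,b}\theta''_a\theta_b(y_a-y_b)+2\sum_{a,b}\theta_a\theta_b\ell_a(y'_a-y'_b).$$
Hence $|c''|\le48I+6\sqrt{IJ}$. Next,
$$W''=2J+4\sum_{a,b}\theta_a\theta_b(\ell_a+\ell_b)\langle y_a-y_b,y'_a-y'_b\rangle+\sum_{a,b}(\theta_a\theta_b)''|y_a-y_b|^2.$$
Here $\sum_{a,b}|(\theta_a\theta_b)''|\le24I+18I=42I$, and so $W''\ge2J-96\sqrt{IJ}-672I$. Finally, $(W/N)''=W''-WN''\ge W''-32I$. Altogether,
$$s''-|c''|\ge1348I-102\sqrt{IJ}+2J\ge0,$$
because $102^2\le8\cdot1348$.

For $|\xi|\le1$, the function $s+\langle\xi,c\rangle$ is thus sublinear and at most $2117|w|$. It is therefore $2117$-Lipschitz. □

We shall glue these operators along the mod 2 homology covers of graphs with large girth. Arzhantseva, Guentner and Špakula [1] used such covers to obtain a space which embeds coarsely in Hilbert space but lacks Yu's property A; see also Ostrovskii [15] and Willett [20]. The geometry in Step 1 comes from this work.

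We also need the theorem of Erdős and Sachs [6] in the following form: for $D,g\ge4$ there is a $D$-regular graph with girth at least $g$ and at most $D^g$ vertices.

**Theorem 4.1.** *There is a Lipschitz convex function $f:\ell_2\to\Lambda(\ell_2)$ for which $\partial^\varepsilon_\le f$ has no uniformly continuous selection. Moreover, there is an absolute constant $c_0>0$ such that, for all large $m$,*
$$\beta\big(\ell_2,\Lambda(\mathbb R^{m-1})\big)\ge c_0\sqrt{\frac{\log m}{\log\log m}}.$$

**Proof.** It suffices to work with the tolerance $\varepsilon/4$, and then to multiply the function by 4.

*Step 1. The points.* For each integer $g\ge64$, choose a graph $(V_g,E_g)$ as above with $D=g^{15}$. Fix a vertex $v_0\in V_g$, and fix an endpoint $v(a)$ of every edge $a$.

For $\omega\in\{-1,1\}^{E_g}$, let $O(\omega)$ be the set of vertices which meet an odd number of edges $a$ with $\omega_a=-1$. Put
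$$\Omega_v=\{\omega:O(\omega)=\{v_0\}\,\triangle\,\{v\}\},\qquad v\in V_g.$$
These sets are disjoint, and $\Omega_{v_0}\ne\emptyset$. They have two further properties.

(i) If the edge $a$ joins $v$ to $v'$, changing the sign of coordinate $a$ maps $\Omega_v$ onto $\Omega_{v'}$.

(ii) Distinct elements of $\Omega_v$ differ in at least $g$ coordinates. Indeed, they differ on a nonempty set of edges in which all degrees are even, and such a set contains a cycle.

Let $H$ denote the Hamming distance. Choose two unit vectors $b_1,b_{-1}\in\mathbb R^2$ with inner product $2^{-1/g}$, and put $x_\omega=\bigotimes_{a\in E_g}b_{\omega_a}$. These are unit vectors, and $|x_\omega-x_{\omega'}|^2=2(1-2^{-H(\omega,\omega')/g})$. Hence
$$|x_\omega-x_{\omega'}|<1\iff H(\omega,\omega')<g,\tag{6}$$
$$H(\omega,\omega')=1\ \Longrightarrow\ |x_\omega-x_{\omega'}|\le\sqrt{2/g}\le1/4.\tag{7}$$
Place the vectors belonging to different values of $g$ in orthogonal subspaces of $\ell_2$. Let $E$ be the disjoint union of the sets $E_g$, let $Y=\ell_2(E)$, and let $X=\ell_2\oplus Y$.

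*Step 2. The function.* Fix a smooth radial bump $\psi$, used on both factors of $X$. It has values in $[0,1]$, equals 1 for $|x|\le1/4$, and vanishes for $|x|\ge1/3$. For a constant $R\ge4$, to be chosen below, define $w:X\to Y$ by
$$w(x,h)_a=\psi(h/R)\,h_a\sum_{\omega\in\Omega_{v(a)}}\psi(x-x_\omega),\qquad a\in E.$$

Fix $x_0\in\ell_2$. Let $A$ be the set of edges $a$ for which some $\omega^a\in\Omega_{v(a)}$ satisfies $|x_0-x_{\omega^a}|<1/2$. By (ii) and (6), $\omega^a$ is unique. The points $x_{\omega^a}$ are at mutual distances less than 1. So they all belong to one value of $g$, and any two of the $\omega^a$ differ in fewer than $g$ coordinates.

For $|x-x_0|<1/6$, we have $w(x,h)\in\mathbb R^A$ and
$$w(x,h)_a=\psi(h/R)\,h_a\,\psi(x-x_{\omega^a}),\qquad a\in A.\tag{8}$$
On this region define
$$p(x,h)=\big(s(w(x,h)),\,c(w(x,h))\big)\in\Lambda(Y).$$
Here $(s,c)$ is given by Lemma 4.1 for the restrictions of the $\omega^a$ to $A$, and $p=0$ if $A$ is empty. The formulas of that lemma involve only the indices with $w_a\ne0$. For these indices, $g$ and $\omega^a$ are determined by $x$. Thus $p(x,h)$ does not depend on the choice of $x_0$, and $p$ is defined on all of $X$.

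The factors $\psi(x-x_{\omega^a})$ have first and second derivatives bounded uniformly in $a$. The map $h\mapsto\psi(h/R)h$ and its first two derivatives are bounded by absolute multiples of $R$, $1$ and $1/R$, respectively. By (8), the derivatives of $w$ in a direction $(u,k)$ therefore satisfy
$$|w'|\le C(R|u|+|k|),\qquad|w''|\le C\big(R|u|^2+|k|^2/R\big),$$
where $C$ is absolute. The mixed term has been absorbed using $2|u||k|\le R|u|^2+|k|^2/R$.

Choose $R$, and then $K$, so that
$$2117\,|w''|\le2K|u|^2+\tfrac12|k|^2.\tag{9}$$
The map $w$ vanishes outside the closed set $S=\{(x,h):|x|\le2,\ |h|\le R\}$. Let $\Phi$ be a convex Lipschitz function on $X$ which equals $K|x|^2+\frac14|h|^2$ on an open ball containing $S$. One can take the supremum of the tangent affine functions of this quadratic at the points of the ball. Put
$$f=p+\Phi\,\varepsilon.$$
This function is Lipschitz, with an absolute constant.

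To prove convexity, let $|\xi|\le1$. By Lemma 4.1, $s+\langle\xi,c\rangle$ is a supremum of linear forms $\lambda$ on $\mathbb R^A$ of norm at most $2117$. By (9), each function $\lambda\circ w+\Phi$ is convex on the part of the ball where $|x-x_0|<1/6$. Outside $S$ we have $f=\Phi\varepsilon$. Hence every positive scalarization of $f$ is locally convex, and so convex on $X$. Therefore $f$ is convex.

*Step 3. The selections.* Let $T$ be a selection of $\partial^{\varepsilon/4}_\le f$. Fix $g$, a vertex $v\in V_g$ and $\omega\in\Omega_v$. Write
$$T(x_\omega,0)(0,h)=(\lambda_\omega(h),B_\omega h),\qquad h\in Y.$$
Let $h$ have coordinates $\pm D^{-1/2}$ on the $D$ edges at $v$, and zero coordinates elsewhere.

For an edge $a$ at $v$, property (i) shows that $\Omega_{v(a)}$ contains either $\omega$ or the vector obtained from $\omega$ by changing coordinate $a$. By (7), this vector is $\omega^a$ for $x_0=x_\omega$, and $w(x_\omega,h)=h$. All the nonzero weights $\theta_a$ equal $1/D$, and $\|h\|_q=D^{1/q-1/2}=2^{-15}$. Thus
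$$s(h)\le2116\cdot2^{-15}\le\tfrac18,\qquad|c(h)-\omega\cdot h|\le\tfrac2D\le\tfrac18.$$

Since $\Phi(x_\omega,h)-\Phi(x_\omega,0)=1/4$, the subgradient inequality reads
$$|c(h)-B_\omega h|\le s(h)+\tfrac14+\tfrac14-\lambda_\omega(h).$$
Adding the same inequality for $-h$, we get $|c(h)-B_\omega h|\le5/8$. It follows that $|\omega\cdot h-B_\omega h|\le3/4$. As $\omega\cdot h$ is a unit vector, $\langle B_\omega h,\omega\cdot h\rangle\ge1/4$. Averaging over the signs of $h$ gives
$$\frac1D\sum_{a\ni v}\omega_a\langle B_\omega e_a,e_a\rangle\ge\frac14,\tag{10}$$
where $(e_a)$ is the standard basis of $Y$.

Consider all pairs $(\omega,a)$ with $\omega\in\Omega_v$ and $a\ni v$ for some $v\in V_g$. They form a nonempty finite set. By (10), the mean of $\omega_a\langle B_\omega e_a,e_a\rangle$ over this set is at least $1/4$. By (i), changing the sign of coordinate $a$ defines an involution $(\omega,a)\mapsto(\omega',a)$ of the set. Hence some pair satisfies
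$$\omega_a\langle(B_\omega-B_{\omega'})e_a,e_a\rangle\ge\tfrac12.$$
For this pair,
$$\|T(x_\omega,0)-T(x_{\omega'},0)\|\ge\tfrac12,\qquad|x_\omega-x_{\omega'}|\le\sqrt{2/g}.\tag{11}$$
Since $g$ is arbitrary, $T$ is not uniformly continuous.

For the last assertion, let $g$ be the largest integer with $g^{15(g+1)}\le m-1$. For large $m$ it is at least 64, and at least an absolute multiple of $\log m/\log\log m$. Since $|E_g|\le D^{g+1}\le m-1$, the construction with this single graph takes its values in $\Lambda(\mathbb R^{m-1})$. The Lipschitz constant of $f$ is still bounded by an absolute constant. By (11), every selection has Lipschitz constant at least $\sqrt{g/8}$. □

**Remark 4.1.** For the Lorentz cone of large dimension $m$, Theorems 2.1 and 4.1 place $\beta(\ell_2,Z)$ between $c_0\sqrt{\log m/\log\log m}$ and $2\sqrt m$. We have not determined its exact order. Also, Theorem 2.1 does not assert that the selection is monotone, or that it is the derivative of a function.
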